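# The sample size cost of a boundary in multivariate kernel regression estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times more observations are needed to estimate a regression function at a boundary point than at an interior point. The function has a Lipschitz gradient on $\mathbb R^d$, the errors are Gaussian, the required accuracy tends to zero, and all estimators are allowed. When the support of the design is locally a convex cone $S$, we show that in every dimension the answer is $1/v(S)$ up to absolute constants, where $v(S)=\min_\gamma e^{|\gamma|^2}P(Z-\gamma\in S)$ and $Z$ is standard normal. An explicit estimator, built from a reflection and two transformations, attains this order. If the dimension then tends to infinity and the solid angle of $S$ is $e^{-o(d)}$, the answer is $(1+o(1))/v(S)$. In this limit a smooth boundary costs a factor $2.544\ldots$, against $2$ when the gradient is known to vanish at the point.

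**Résumé.** Nous déterminons le coût d'un bord, en nombre d'observations, pour l'estimation ponctuelle d'une régression à gradient lipschitzien sur $\mathbb R^d$, avec des erreurs gaussiennes, lorsque l'erreur visée tend vers zéro. Si le support est localement un cône convexe $S$, ce coût vaut $1/v(S)$ à des constantes absolues près, et un estimateur explicite atteint cet ordre. Si la dimension tend ensuite vers l'infini et si l'angle solide est $e^{-o(d)}$, la formule devient exacte. Un bord lisse coûte alors un facteur $2{,}544\ldots$

**Key words:** Boundary; Kernel estimation; Minimax risk; Reflection; Regression; Sample size.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62C20; 62G20.

## 1. Introduction

Consider a real response $Y$ and a predictor $X$ with density $f$ on $\mathbb R^d$, linked by
$$Y=m(X)+\sigma\xi, \tag{1}$$
where $\sigma>0$ and $\xi$ is standard normal and independent of $X$. From $n$ independent copies of $(X,Y)$ we wish to estimate $m(x)$. The estimator of Nadaraya (1964) and Watson (1964) averages the responses in a window of size $h$ around $x$. For smooth $m$ and $f$ its bias has order $h^2$ in the interior, but order $h$ when the boundary of the support cuts the window.

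Many corrections restore the order $h^2$. They include boundary kernels (Gasser and Müller, 1979), the generalized jackknife (Rice, 1984) and local linear fitting (Fan, 1993; Ruppert and Wand, 1994). In density estimation, Karunamuni and Alberts (2005) combined reflection (Schuster, 1985) with transformation (Marron and Ruppert, 1994). Kheireddine, Sayah and Yahia (2015) carried this combination over to regression on the half-line. Their estimator has bias of order $h^2$ and the variance of plain reflection. However, its transformations depend on the unknown logarithmic derivatives of $f$ and $mf$ at the end point. This leaves the question of what a boundary costs when such information is not available.

In one dimension the answer is known for linear estimators. Cheng, Fan and Marron (1997) found the best weights for local polynomials at an end point. For functions with a Lipschitz derivative, Zhao (1997) and Gao (2018) found the minimax linear estimators at an interior point and at an end point. In several dimensions, Fan et al. (1997) studied the efficiency of local linear fitting in the interior, and Imbens and Wager (2019) computed minimax linear weights numerically. Bertin and Klutchnikoff (2026) obtained minimax rates for densities on singular domains. Young (2026) obtained the limiting constant of the pointwise risk over Hölder classes as $d\to\infty$.

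These multivariate results do not determine the cost of a face or a corner. The risk has order $n^{-4/(d+4)}$ at such points, as it has in the interior. Moreover, knowing the risk up to a factor $1+o(1)$ as $d\to\infty$ fixes the sample size only up to a factor $e^{o(d)}$.

The purpose of this paper is to determine the sample size itself, for functions with a Lipschitz gradient on $\mathbb R^d$ and as the required accuracy tends to zero. We find it up to absolute constants at every convex corner in every dimension. We find it up to a factor $1+o(1)$ as $d\to\infty$, provided the support locally fills a fraction $e^{-o(d)}$ of the space. The lower bounds apply to all estimators, and the upper bounds do not use the values of $f$. The optimal correction again involves a reflection: the window should be centred at the mirror image, through $x$, of its own centre of mass.

The estimator and the theorems are given in Section 2. Section 3 evaluates the cost for faces and corners, and Section 4 contains the proofs.

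## 2. Main results

Fix $A,L>0$, and let $\mathcal M$ be the class of functions $m:\mathbb R^d\to[-A,A]$ whose gradient is $L$-Lipschitz for the Euclidean norm. Let $N(\varepsilon)$ be the least $n$ for which some estimator $\widehat m$, which may depend on $f$, satisfies
$$\sup_{m\in\mathcal M}E\,(\widehat m-m(x))^2\le\varepsilon^2 .$$
We write $B(z,r)$ for a closed ball, $B=B(0,1)$, $|B|$ for its volume, and $\lambda$ for Lebesgue measure divided by $|B|$.

Put $h=2\sqrt{\varepsilon/L}$. The point $x$ may depend on $\varepsilon$. We assume throughout that, as $\varepsilon\to0$,
$$f(x+hy)\longrightarrow f_0\,1_S(y)\quad\text{in }L^1\text{ on bounded sets}, \tag{2}$$
where $f_0>0$ and $S$ is a closed convex set with nonempty interior that contains $0$. Suppose for instance that $f$ is continuous and positive on its support. At a fixed point of a convex support, $S$ is the tangent cone. At distance $ch$ along the inner normal at a fixed point of a $C^1$ boundary, $S$ is a half-space $\{y_1\ge-c\}$.

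Define
$$n_\varepsilon=\frac{\sigma^2}{f_0\,\varepsilon^2h^d|B|},\qquad N_-=\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{n_\varepsilon},\qquad N_+=\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{n_\varepsilon}.$$
The *cost* of the boundary is the ratio of $N(\varepsilon)$ to the same quantity at an interior point ($S=\mathbb R^d$) with the same $f_0$. It will be expressed through
$$V(S)=\min_{g\in\mathbb R^d}\lambda\Big(S\cap B\big(-g,\sqrt{1+2|g|^2}\big)\Big),\qquad v(S)=\min_{\gamma\in\mathbb R^d}e^{|\gamma|^2}P\big(Z-\gamma\in\sqrt d\,S\big), \tag{3}$$
where $Z$ is standard normal in $\mathbb R^d$. We also put $\omega(S)=P(Z\in\sqrt d\,S)$, which is the solid angle when $S$ is a cone. All three quantities equal $1$ for $S=\mathbb R^d$.

We now describe the estimator when $S$ is a cone. It is shown in Section 4 that there is a window
$$W=S\cap B(-g,\rho)\quad\text{whose centre of mass is }g. \tag{4}$$
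We dilate it so that $E|U|^2+|g|^2=d/(d+2)$ for $U$ uniform on $W$. Put $t=1/(3d+6)$, and let $W_1$ and $W_2$ be the images of $W$ under the transformations
$$T_1(y)=(1-t)y,\qquad T_2(y)=(1-t)y+tg .$$
Let $U_i=(X_i-x)/h$, and let $n_W$ be the number of $U_i$ in $W$. Fit an affine function of $U_i$ to these observations by least squares, with intercept $\widehat a$ and residuals $e_i$. The estimator is
$$\widetilde m_n(x)=\widehat a+\frac1{2t(1-t)^d\,n_W}\sum_{U_i\in W}\big\{2\cdot1_{W_1}(U_i)-1_{W_2}(U_i)\big\}\,e_i . \tag{5}$$
It is truncated to $[-A,A]$, and set to zero if the fit is not unique.

**Theorem 1.** *Let $d\ge1$, and suppose that (2) holds with a convex cone $S$. Then*
$$\frac{(d+2)^3}{300\,v(S)}\le N_-\le N_+\le\frac{30\,(d+2)^3}{v(S)} . \tag{6}$$
*The upper bound is achieved by (5). In particular, as $\varepsilon\to0$, the cost lies within an absolute constant factor of $1/v(S)$.*

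The exact result involves the universal constant
$$\kappa=\inf\Big\{\int_{-\infty}^\infty G(s)^2e^s\,ds:\ G'\text{ is 1-Lipschitz and }G'(s)\le s\text{ for all }s\Big\}, \tag{7}$$
which lies between $5$ and $6$. In the next two statements we have one model for each $d$, with local set $S_d$. The limit $\varepsilon\to0$ is taken first.

**Theorem 2.** *Suppose that (2) holds with convex sets $S_d$ such that $\lambda(S_d\cap3B)^{1/d}\to3$. Then, as $d\to\infty$,*
$$N_\pm=(1+o(1))\,\frac{d^3}{4e\kappa\,V(S_d)} . \tag{8}$$
*The upper bound is achieved by estimators that do not depend on $f$ or $\sigma$. If $\mathcal M$ is restricted by the condition $\nabla m(x)=0$, then (8) holds with $\lambda(S_d\cap B)$ in place of $V(S_d)$.*

**Corollary 1.** *Suppose that either*

*(i) each $S_d$ is a convex cone and $\omega(S_d)^{1/d}\to1$; or*

*(ii) $S_d=(d^{-1/2}S_0)\times\mathbb R^{d-j}$, where $S_0\subset\mathbb R^j$ is a fixed closed convex set with nonempty interior that contains $0$.*

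*Then the lower and upper limits of the cost as $\varepsilon\to0$ are both $(1+o(1))/v(S_d)$ as $d\to\infty$. Under the condition $\nabla m(x)=0$ they are both $(1+o(1))/\omega(S_d)$.*

**Remark 1.** The factor $1/\omega$ accounts for the missing observations, and it is all that plain reflection pays at a flat boundary. The further factor $\omega/v$ is due to the unknown slope. The function minimized in the definition of $v$ equals
$$e^{|\gamma|^2/2}\,E\big(e^{-\gamma\cdot Z};\,Z\in\sqrt d\,S\big).$$
Its logarithm is strongly convex, with gradient $-\bar z$ at the origin, where $\bar z=E(Z\mid Z\in\sqrt d\,S)$. Hence $v<\omega$ for every convex cone other than $\mathbb R^d$. Jensen's inequality gives $v\ge\omega e^{-|\bar z|^2/2}$ and $\omega e^{|\bar z|^2}\le Ee^{\bar z\cdot Z}=e^{|\bar z|^2/2}$. Therefore $\omega^2\le v\le\omega$.

**Remark 2.** The estimators use $S$, $L$, $A$ and $\varepsilon$. The upper bounds need only errors with conditional mean zero and conditional variance at most $\sigma^2$. They do use the Lipschitz condition on all of $\mathbb R^d$, because the proof evaluates $m$ outside the support. If the condition is imposed only on the support, we claim only the lower bounds on $N_-$.

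**Remark 3.** Mammen and Marron (1997) move a window until its centre of mass is $x$, which cannot be done at a boundary point of a convex support. In (4), $x$ is the midpoint between the centre of the window and its centre of mass. The combination of several windows in (5) is in the spirit of Rice (1984).

## 3. Numerical results

The values in this section come from the formulas above and involve no simulation. At distance $ch/\sqrt d$ from a smooth boundary, Corollary 1 applies with $S_0=[-c,\infty)$. With $\Phi$ the standard normal distribution function,
$$\omega=\Phi(c),\qquad v=e^{\gamma^2}\Phi(c-\gamma),\quad\text{where }\ 2\gamma=\frac{\Phi'(c-\gamma)}{\Phi(c-\gamma)} .$$

| $c$ | 0 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| $\gamma$ | 0.612 | 0.354 | 0.179 | 0.079 | 0.029 |
| cost $1/v$ | 2.544 | 1.581 | 1.219 | 1.077 | 1.024 |
| cost $1/\omega$ when $\nabla m(x)=0$ | 2 | 1.446 | 1.189 | 1.072 | 1.023 |

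Table 1. Limiting cost of a smooth boundary as $d\to\infty$.

On the boundary itself, the unknown slope therefore requires about 27% more observations in high dimension. We prove no rate of convergence, and the table should not be used for small $d$. For $d=1$, the constants reported by Gao (2018) give the cost $2\times0.76402/0.26672\approx5.73$ among linear estimators in white noise.

The quantity $v$ is multiplicative over products of cones. By Theorem 1, a point of the cube $[0,1]^d$ at which $j$ faces meet costs $(2.544\ldots)^j$ up to absolute constants, for all $0\le j\le d$. Counting the missing observations would give only $2^j$.

## 4. Proofs

Let $\mathcal U$ be the class of functions on $\mathbb R^d$ with a $4$-Lipschitz gradient. Since $Lh^2=4\varepsilon$, it contains $y\mapsto m(x+hy)/\varepsilon$ for every $m\in\mathcal M$. Write
$$\|u\|^2=\int_Su^2\,d\lambda,\qquad M(g,r)=\lambda(S\cap B(-g,r)),\qquad\rho(g)=\sqrt{1+2|g|^2}.$$

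We use three standard facts. First, by the Brunn–Minkowski inequality, $M(g,r)^{1/d}$ is concave in $r$ on the interval where it is positive.

Second, if $F'$ is $4$-Lipschitz on $[0,\infty)$ and $F'(0)=0$, then $F(|y+g|)$ belongs to $\mathcal U$. Indeed, the eigenvalues of its Hessian are $F''(r)$ and $F'(r)/r$.

Third, for $u\in\mathcal U$ and all $y,g\in\mathbb R^d$,
$$\Big|u(y)-\tfrac12\nabla u(y)\cdot(y+g)-u(0)-\tfrac12\nabla u(0)\cdot(y-g)\Big|\le|y|^2+|g|^2 . \tag{9}$$
To see this, expand $u((y-g)/2)$ about $y$ and about $0$. The two remainders are at most $|y+g|^2/2$ and $|y-g|^2/2$. This comparison of Taylor polynomials at a third point underlies the extension theorems of Wells (1973) and Le Gruyer (2009).

The first lemma reduces the problem to analysis. Its use together with a modulus of continuity follows Donoho and Liu (1991) and Donoho (1994).

**Lemma 1.** *(a) If $u\in\mathcal U$ has compact support and $u(0)>1$, then $N_-\ge2\log u(0)/\|u\|^2$.*

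*(b) If $K\in L^2(S)$ has bounded support and $b=\sup_{u\in\mathcal U}|\int_SKu\,d\lambda-u(0)|<1$, then $N_+\le\|K\|^2/(1-b^2)$.*

*Proof.* (a) For small $\varepsilon$, both functions $\pm m=\pm\varepsilon u((\cdot-x)/h)$ belong to $\mathcal M$. Give them equal prior probabilities, and put $\tau^2=\sum_im(X_i)^2/\sigma^2$. Given the design, there is a sufficient statistic $\zeta$ with law $N(\pm\tau,1)$. The conditional Bayes risk is $m(x)^2$ times
$$E\cosh^{-2}(\tau\zeta)=e^{-\tau^2/2}E\frac1{\cosh(\tau\xi)}\ge\frac{e^{-\tau^2/2}}{E\cosh(\tau\xi)}=e^{-\tau^2}.$$
By (2), $E\tau^2=(n/n_\varepsilon)(\|u\|^2+o(1))$. Taking $n=N(\varepsilon)$ and applying Jensen's inequality, we get
$$1\ge u(0)^2\exp\{-(N(\varepsilon)/n_\varepsilon)(\|u\|^2+o(1))\}.$$

(b) Let $W\subset S$ be a bounded set of positive volume outside which $K$ vanishes. Since $b$ is finite, $\int K\ell\,d\lambda=\ell(0)$ for every affine $\ell$. Thus $b$ is also the supremum over
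$$\mathcal U_0=\{u\in\mathcal U:u(0)=0,\ \nabla u(0)=0\},$$
which is totally bounded for the uniform norm on $W$. We may assume $K$ bounded. Indeed, we can truncate it and add a small affine function on $W$ to restore its first moments, which changes $b$ and $\|K\|$ arbitrarily little.

With the least squares fit on $W$ as in Section 2, consider
$$\widehat a+\frac{\lambda(W)}{n_W}\sum_{U_i\in W}K(U_i)e_i=\frac{\lambda(W)}{n_W}\sum_{U_i\in W}(K+\ell_n)(U_i)\,Y_i . \tag{10}$$
Here $\ell_n$ is the unique affine function for which the weights reproduce affine functions at $0$. Let $\lambda_n$ put mass $\lambda(W)/n_W$ at each $U_i\in W$.

Take $n=\lceil an_\varepsilon\rceil$ with $a>\|K\|^2/(1-b^2)$. By (2), $En_W\sim a\sigma^2\lambda(W)/\varepsilon^2$. Fix $\eta>0$ and finitely many bounded functions $\varphi$. By (2) and Bernstein's inequality, outside an event of probability $o(\varepsilon^2)$ we have
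$$\Big|\frac{n_W}{En_W}-1\Big|\le\eta,\qquad\Big|\int\varphi\,d\lambda_n-\int_W\varphi\,d\lambda\Big|\le\eta .$$
Apply this to all products of two functions taken from $K$, $1$, the coordinates and a finite $\eta$-net of $\mathcal U_0$.

The Gram matrix of $1,y_1,\dots,y_d$ on $W$ is nonsingular, so $\ell_n=O(\eta)$ on $W$. The conditional bias of (10) is then at most $\varepsilon(b+O(\eta))$, uniformly over $\mathcal M$. Its conditional variance is at most $\varepsilon^2(\|K\|^2/a+O(\eta))$. Truncation to $[-A,A]$ does not increase the error, and it makes the contribution of the exceptional event $o(\varepsilon^2)$. For small $\eta$ and $\varepsilon$, the risk is below $\varepsilon^2$. ∎

**Lemma 2.** *The minimum defining $V=V(S)$ is attained at some $g\in S$ with $|g|^2\le1/2$. If $S$ is a cone and $\rho=\rho(g)$, then*
$$1\le\frac{v(S)}V\le\frac1{\sqrt\pi}\int_{\mathbb R}\Big(\rho+\frac s{\sqrt d}\Big)_+e^{-s^2/2}\,e^{-\rho s\sqrt d}\Big(1+\frac{\rho s}{\sqrt d}\Big)_+^d\,ds\le2.6 . \tag{11}$$

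*Proof.* The ball $B(-g,\rho(g))$ is the set $\{y:2|y|^2-|y-g|^2\le1\}$. Replacing $g$ by its projection on $S$ does not increase $|y-g|$ for $y\in S$, so it can only shrink the intersection with $S$. Next, $\sqrt{1+2a^2}-a$ increases for $a^2\ge1/2$. Hence shortening $g$ to length $1/\sqrt2$ gives a ball contained in the previous one. The first claim follows by compactness.

If $S$ is a cone, homogeneity gives, for all $g$ and $r$,
$$M(g,r)\ge V\,(r^2-2|g|^2)_+^{d/2}. \tag{12}$$
With $\gamma=\sqrt d\,g$ and $c_d=(d/2)^{d/2}/\Gamma(d/2+1)$, we have
$$e^{|\gamma|^2}P(Z-\gamma\in S)=c_d\,d\int_0^\infty r\,e^{-d(r^2-2|g|^2)/2}M(g,r)\,dr .$$
Inserting (12) gives $v(S)\ge V$.

For the minimizing $g$, (12) is an equality at $r=\rho$. The concave function $M(g,\cdot)^{1/d}$ therefore has slope $\rho V^{1/d}$ there, and
$$M(g,r)\le V(1+\rho(r-\rho))_+^d .$$
Substitute $r=\rho+s/\sqrt d$, and use Stirling's bound $c_de^{-d/2}\le(\pi d)^{-1/2}$. This gives the middle inequality of (11). The product of the last two factors of the integrand is at most $1$, and $\rho\le\sqrt2$. So the bound is at most $2+\pi^{-1/2}<2.6$. ∎

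**Proof of the lower bound in (6).** Take $g$ and $\rho$ from Lemma 2, so that $|g|\le\rho/2$ and $\rho^2\le2$. Put
$$u(y)=F(|y+g|),\qquad F(r)=2(\rho-r)_+^2-4(\rho/2-r)_+^2 .$$
For $r\le\rho/2$ we have $F(r)=\rho^2-2r^2$. Hence $u\in\mathcal U$, $u(0)=1$ and $0\le F(r)\le2(\rho-r)_+^2$.

For $r\le\rho$, the map $y\mapsto(\rho/r)y+(\rho/r-1)g$ sends $S\cap B(-g,r)$ into $S\cap B(-g,\rho)$. Thus $M(g,r)\le(r/\rho)^dV$, and
$$\|u\|^2\le16\int_0^\rho(\rho-r)^3M(g,r)\,dr\le\frac{384\,V}{(d+1)(d+2)(d+3)(d+4)} .$$
Apply Lemma 1(a) to $a^2u(y/a)$ with $a^{d+4}=e$. Its squared norm is $e\|u\|^2$, so
$$N_-\ge\frac4{e(d+4)\|u\|^2}\ge\frac{(d+1)(d+2)(d+3)}{96e\,V}\ge\frac{(d+2)^3}{300\,v(S)} .\qquad ∎$$

**Proof of the upper bound in (6).** We first construct the window (4). Among probability measures $\nu\le\lambda$ on $S$, minimize
$$Q(\nu)=\int|y|^2d\nu+\Big|\int y\,d\nu\Big|^2 .$$
A minimizing sequence has bounded second moments, so a weak limit point is a minimizer $\nu$. Let $g$ be its mean.

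Differentiating $Q$ along segments issued from $\nu$ shows that $\nu$ also minimizes $\int|y+g|^2d\nu'$ over the same set of measures $\nu'$. Hence $\nu$ is the restriction of $\lambda$ to a set $S\cap B(-g,\rho)$, which proves (4).

Property (4) is preserved by dilation. Put $D=d+2$, and dilate so that $q=E|U|^2+|g|^2$ equals $1-2/D$. Since $q=E|U+g|^2-2|g|^2\le\rho^2-2|g|^2$, (12) gives
$$\lambda(W)\ge Vq^{d/2}\ge V/e .$$
The convex set $W$ contains $0$ and $g$, so it contains $W_1$ and $W_2$. Let $K_0,K_1,K_2$ be the uniform densities, with respect to $\lambda$, on $W,W_1,W_2$. Define
$$K=K_0+\frac{K_1-K_0}t-\frac{K_2-K_0}{2t}.$$
The residuals sum to zero, so (10) with this kernel is (5).

For $u\in\mathcal U$, Taylor's formula at $U$ shows that $\int Ku\,d\lambda$ differs from $E\{u(U)-\frac12\nabla u(U)\cdot(U+g)\}$ by at most
$$2tE|U|^2+tE|U-g|^2\le3tq .$$
Now average (9) over $y=U$. The term containing $\nabla u(0)$ vanishes, because $EU=g$. Therefore
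$$b\le q(1+3t)=(1-2/D)(1+1/D).$$
Since $(1-2/D)(1+1/D)^2\le1$, it follows that $1-b^2\ge2/D$.

For $j=1,2$, the function $K_j-K_0$ is orthogonal to $K_0$. Its squared norm is $\{(1-t)^{-d}-1\}/\lambda(W)$, and $(1-t)^{-d}\le e^{1/3}$. Hence
$$\lambda(W)\|K\|^2\le1+\frac9{4t^2}(e^{1/3}-1)\le8.13\,D^2 .$$
Lemmas 1(b) and 2 give $N_+\le11.1\,D^3/V<30\,D^3/v(S)$. This completes the proof of Theorem 1. ∎

We turn to Theorem 2. If $\varphi'$ is $\Lambda$-Lipschitz on $[a,a+\ell]$, then
$$|\varphi(a)|+\ell|\varphi'(a)|\le C_0\Big\{\Big(\frac1\ell\int_a^{a+\ell}\varphi^2\Big)^{1/2}+\Lambda\ell^2\Big\}, \tag{13}$$
with an absolute constant $C_0\ge1$. This follows from Taylor's formula and the equivalence of norms on affine functions. In particular, on a fixed interval, a family with $1$-Lipschitz derivatives and bounded $L^2$ norms is relatively compact in $C^1$.

**Lemma 3.** *We have $5\le\kappa\le6$. If $\kappa_T$ denotes the infimum (7) with $\mathbb R$ replaced by $[-T,T]$, then $\kappa_T\to\kappa$. The infimum (7) is unchanged if $G$ is required to vanish near $+\infty$ and to equal $s^2/2$ plus a constant near $-\infty$.*

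*Proof.* The function $G(s)=\min(s,0)^2/2$ gives $\kappa\le6$. For the lower bound, let $-\zeta$ be standard exponential. For admissible $G$, both $s^2/2$ and $G(s)-s^2/2$ are nonincreasing on $s\le0$, so their covariance at $\zeta$ is nonnegative. Hence $EG(\zeta)^2\ge\operatorname{Var}(\zeta^2/2)=5$.

Clearly $\kappa_T$ is nondecreasing and at most $\kappa$. Near-minimizers for $T\to\infty$ have a subsequence converging locally in $C^1$ to an admissible function. Fatou's lemma then gives $\lim\kappa_T\ge\kappa$.

Let $G$ be admissible with a finite integral, and put $\beta=|G(s)|^{1/2}+|G'(s)|$. Apply (13) at $s$ with $\ell=\beta/(4C_0)$. Its left side is at least $\ell\beta/2$, while $C_0\ell^2=\ell\beta/4$. Thus $\beta^5$ is at most a constant times $\int_s^\infty G^2$, and $\beta^5e^s\to0$ as $s\to\infty$.

On $[s,s+10\beta]$, replace $G$ by the cubic that joins its value and slope at $s$ to value and slope zero, and continue by zero. The second derivative of this cubic is at most $6/100+4/10$ in absolute value. Its slope is $O(\beta)$ and its size is $O(\beta^2)$. For large $s$ the new function is admissible, and the integral changes by $o(1)$.

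Finally, continue $G$ to the left of $-T$ with $G''=1$. The result is $O(1+s^2)$ uniformly in $T$, so the integral changes by $o(1)$ as $T\to\infty$. Near $-\infty$ we now have $G'(s)=s-a$ with $a\ge0$. The function $G(s+a)$ has the required form. It is admissible because $G''\le1$, and its integral is that of $G$ multiplied by $e^{-a}\le1$. ∎

From now on we assume the hypothesis of Theorem 2, and write $S$ for $S_d\cap3B$. By Lemma 2 this does not change $V$. All kernels and lower-bound functions below are supported in $3B$. Note that $V\le M(0,1)\le1$. By convexity, for $0<r\le3$,
$$\lambda(S\cap rB)\ge(r/3)^d\lambda(S)=r^de^{-o(d)}. \tag{14}$$

**Lemma 4.** *(a) If $|g_d|\to0$ and $r_d\to1$, then*
$$\frac{M(g_d,r_d(1+s/d))}{M(g_d,r_d)}\to e^s$$
*uniformly for bounded $s$. For large $d$, the ratio is at most $e^{s/2}$ for all $s\in[-d,0]$.*

*(b) For each $\eta\in(0,1)$ there is $c_1>0$ such that, for large $d$ and all $|g|\le4$,*
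$$M\big(g,\sqrt{1+\eta+|g|^2}\big)\ge e^{c_1d}.$$
*Consequently the minimizers in Lemma 2 tend to zero.*

*Proof.* (a) By (14), the concave functions $M(g_d,r)^{1/d}$ converge to $r$ on $(0,3)$. Their one-sided derivatives therefore converge to $1$, uniformly near $r=1$. Thus $\log M(g_d,\cdot)$ has slope $d(1+o(1))$ there, which gives the limit. The bound follows from the concavity of $\log M(g_d,\cdot)$.

(b) Put $r^2=1+\eta/2$. A point $y\in rB$ outside the ball in question satisfies $y\cdot g>\eta/4$. Such points form a cap contained in a ball of radius $(r^2-\eta^2/256)^{1/2}$. Its measure is negligible compared with (14), and $r>1$. The last claim follows because $V\le1$. ∎

The main step is the following lemma. Put $\Delta=16\kappa V/d^4$.

**Lemma 5.** *Fix $s\in\mathbb R$.*

*(a) For each $\eta>0$ there are $u_d\in\mathcal U$, supported in $3B$, such that $u_d(0)=1+2s/d+o(1/d)$ and $\limsup\|u_d\|^2/\Delta\le(1+\eta)e^s$.*

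*(b) If $u_d\in\mathcal U$ and $u_d(0)\ge1+2s/d$, then $\liminf\|u_d\|^2/\Delta\ge e^s$.*

*Proof of (a).* Let $g$ be the minimizer of Lemma 2, and put $\rho^2=1+2s/d+2|g|^2$. Then $|g|\to0$ and $\rho/\rho(g)=1+(s+o(1))/d$. By Lemma 4, $M(g,\rho)=(e^s+o(1))V$.

Choose $G$ of the special form in Lemma 3, with integral at most $(1+\eta)\kappa$. Define
$$u_d(y)=F(|y+g|),\qquad F(r)=\frac{4\rho^2}{d^2}\,G\big(d(r/\rho-1)\big)-4(\rho/2-r)_+^2 .$$
For large $d$ and $r\le\rho/2$, $F(r)$ equals $\rho^2-2r^2$ plus a constant of order $d^{-2}$. Hence $u_d\in\mathcal U$, its support lies in $3B$, and $u_d(0)=1+2s/d+O(d^{-2})$.

Consider $z=d(|y+g|/\rho-1)$ under the measure $\lambda/M(g,\rho)$ on $S$. By Lemma 4(a), its distribution function converges to $e^z$, and it is at most $e^{z/2}$ for $z\le0$. Moreover $d^2u_d=O(1+z^2)$, and $u_d$ vanishes when $z$ exceeds a fixed constant. Therefore
$$\|u_d\|^2=\frac{16\rho^4}{d^4}M(g,\rho)\Big\{\int G(z)^2e^z\,dz+o(1)\Big\}.$$
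Since $\rho\to1$, this proves (a).

*Proof of (b).* Write $u=u_d$. Now let $g$ be the projection of $-\nabla u(0)/4$ on $S$, and again put $\rho^2=1+2s/d+2|g|^2$. For $y\in S$, the projection property gives $\nabla u(0)\cdot(y-g)\ge-4g\cdot(y-g)$. Combining this with (9), we obtain
$$u(y)-\tfrac12\nabla u(y)\cdot(y+g)\ge\rho^2-|y+g|^2,\qquad y\in S. \tag{15}$$

This is a differential inequality along the rays issued from $-g$, and we need segments of those rays that stay in $S$. Let $0<\delta<1/2$ and $\alpha=1-2\delta$. Since $S$ is convex and contains $0$ and $g$,
$$y+t(y+g)\in S\qquad\text{for }y\in\alpha S,\ 0\le t\le\delta, \tag{16}$$
because $(1+t)\alpha+t\le1$. Also,
$$\lambda(\alpha S\cap B(-g,r))=\alpha^dM(g/\alpha,r/\alpha). \tag{17}$$
Passing to subsequences, we need only treat two cases.

*Case 1: $|g|^2\ge3\eta$ for some fixed $\eta\in(0,1)$.* Take $\delta=1/d$ and
$$H=\alpha S\cap B\big(-g,\sqrt{1+\eta+|g|^2}\big).$$
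By (17) and Lemma 4(b), $\lambda(H)$ grows exponentially with $d$.

For $y\in H$, put $\varphi(t)=u(y+t(y+g))$. Its derivative is $44$-Lipschitz, and (15) gives $\varphi(0)-\varphi'(0)/2\ge\eta$ for large $d$. By (13) with $\ell=1/d$,
$$d\int_0^{1/d}\varphi(t)^2dt\ge c_2d^{-2},$$
where $c_2>0$ does not depend on $y$ or $d$. Integrate over $y\in H$. The map in (16) takes $H$ into $S$ and has Jacobian at least $1$. Hence $\|u\|^2\ge c_2\lambda(H)/d^2\to\infty$, while $\Delta$ is bounded.

*Case 2: $|g|\to0$.* Fix $T>0$, and take
$$\delta=4T/d,\qquad r_0=\rho(1-2T/d),\qquad r_1=\rho(1-T/d),\qquad r_2=\rho(1+T/d).$$
Let $H=\{y\in\alpha S:r_0<|y+g|\le r_1\}$ and $g'=g/\alpha$. We have
$$\alpha^d\to e^{-8T},\qquad\frac\rho{\alpha\rho(g')}=1+\frac{s+8T+o(1)}d .$$
By (17), Lemma 4(a) and the definition of $V$,
$$\lambda(H)=\big(e^{s-T}-e^{s-2T}+o(1)\big)M(g',\rho(g'))\ge\big(e^{s-T}-e^{s-2T}+o(1)\big)V .$$

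Let $\Theta$ be the set of directions $(y+g)/|y+g|$ with $y\in H$, and let $\mu$ be the uniform probability on the sphere. Then
$$\lambda(H)\le\mu(\Theta)(r_1^d-r_0^d)=\mu(\Theta)\rho^d\big(e^{-T}-e^{-2T}+o(1)\big).$$
Comparing the two bounds gives
$$\mu(\Theta)\rho^d\ge(e^s+o(1))V . \tag{18}$$

For large $d$ we have $r_2/r_0\le1+\delta$. By (16), $-g+r\theta\in S$ for all $\theta\in\Theta$ and $r_1\le r\le r_2$. For $|z|\le T$, put
$$G_\theta(z)=\frac{d^2}{4\rho^2}\,u\big(-g+\rho(1+z/d)\theta\big).$$
Then $G_\theta'$ is $1$-Lipschitz, and (15) becomes
$$(1+z/d)\,G_\theta'(z)\le z+\frac{z^2/2+2G_\theta(z)}d .$$
As $d\to\infty$, any sequence of such functions with bounded $L^2$ norms has a subsequence converging in $C^1[-T,T]$. The limit satisfies $G'(z)\le z$. Hence, uniformly in $\theta\in\Theta$,
$$\int_{-T}^TG_\theta(z)^2(1+z/d)^{d-1}dz\ge\kappa_T-o(1).$$
Polar coordinates about $-g$ and (18) now give
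$$\|u\|^2\ge\mu(\Theta)\rho^d\,\frac{16\rho^4}{d^4}\,(\kappa_T-o(1))\ge(e^s+o(1))\frac{16\kappa_TV}{d^4}.$$
Let $T\to\infty$ and use Lemma 3. ∎

**Proof of (8).** Apply Lemma 1(a) to the functions of Lemma 5(a) with $s=1$, and let $\eta\to0$. This gives
$$N_-\ge\frac{4+o(1)}{e\,d\,\Delta}=(1+o(1))\frac{d^3}{4e\kappa V}.$$

For the upper bound, consider the modulus
$$\psi_d(\tau)=\sup\{u(0):u\in\mathcal U,\ \|u\|\le\tau\sqrt\Delta\},\qquad\tau>0 .$$
It is nondecreasing and concave, and it is finite because $S$ has nonempty interior. By Lemma 5, $d(\psi_d(\tau)-1)\to4\log\tau$ for every $\tau>0$. By concavity, the slopes of the supporting lines of $d\psi_d$ at $\tau=\sqrt e$ converge to $4/\sqrt e$. Such a line gives, for all $u\in\mathcal U$,
$$u(0)\le b+a\|u\|,\qquad b=1-\frac{2+o(1)}d,\qquad a=\frac{4+o(1)}{d\sqrt{e\Delta}} .$$

Let $p(u)$ be one quarter of the Lipschitz constant of $\nabla u$. By homogeneity, $u(0)\le b\,p(u)+a\|u\|$ on the vector space $\mathcal E$ where $p$ is finite. By the Hahn–Banach theorem, the functional $(u,u)\mapsto u(0)$ extends from the diagonal to $\mathcal E\times L^2(S)$, with the bound $b\,p(u)+a\|w\|$ at $(u,w)$.

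The restriction of this extension to the second factor is represented by some $K\in L^2(S)$. It satisfies
$$\|K\|\le a,\qquad\Big|\int_SKu\,d\lambda-u(0)\Big|\le b\quad\text{for all }u\in\mathcal U .$$
Lemma 1(b) yields $N_+\le a^2/(1-b^2)=(4+o(1))/(e\,d\,\Delta)$. The estimator (10) depends on neither $f$ nor $\sigma$.

Under the condition $\nabla m(x)=0$, restrict $\mathcal U$ and $\mathcal E$ to functions with $\nabla u(0)=0$. In Lemma 1(b), replace affine functions by constants. In both parts of Lemma 5 take $g=0$, so that $M(0,1)$ takes the place of $V$. The rest of the argument is unchanged, and Theorem 2 follows. ∎

**Proof of Corollary 1.** We apply Theorem 2 to $S_d$ and to $\mathbb R^d$. It suffices to check its hypothesis and to show that $V\sim v$ and $\lambda(S_d\cap B)\sim\omega$.

In case (i), $\lambda(S_d\cap rB)=r^d\omega$ for every $r$. By Lemma 4(b), $\rho\to1$ in (11). By dominated convergence, the integral bound in (11) tends to $\pi^{-1/2}\int e^{-s^2}ds=1$.

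In case (ii), let $Z_d$ be $\sqrt d$ times the first $j$ coordinates of a uniform point of $B$. It converges in law to a standard normal vector $Z$ in $\mathbb R^j$. Since $\lambda(S_d\cap rB)=r^dP(rZ_d\in S_0)$, the hypothesis of Theorem 2 holds and $\lambda(S_d\cap B)\to\omega$.

In both minima in (3), the last $d-j$ coordinates may be taken to be zero. For $g=(\gamma/\sqrt d,0)$ with $\gamma\in\mathbb R^j$,
$$M(g,\rho(g))=\rho(g)^dP\big(\rho(g)Z_d-\gamma\in S_0\big)\to e^{|\gamma|^2}P(Z-\gamma\in S_0),$$
uniformly for bounded $\gamma$.

It remains to exclude large $\gamma$. For $|\gamma|\ge3$, the set $S_d\cap B(-g,\rho(g))$ contains all points $(z/\sqrt d,y')$ with
$$z\in S_0,\qquad|z|\le1,\qquad|y'|^2\le1+|\gamma|^2/(5d).$$
Their measure is at least $c_3(1+|\gamma|^2/(5d))^{(d-j)/2}$, where $c_3>0$ does not depend on $d$. For large $d$, this exceeds $1$ outside a fixed bounded set of $\gamma$. Since $V\le1$, the minimizers stay bounded, and $V\to v$. ∎
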